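# The Complexity of Incremental Gradient Methods with $r$ Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomizing the order of access can speed up the minimization of a sum of $n$ smooth strongly convex functions by a factor of $\sqrt n$. We determine, up to absolute constants, what each random bit contributes. Suppose the order is generated from $r$ bits, where $r^22^r\le n$, and the condition number $\kappa$ is at least a constant times $2^r$. Then the optimal number of gradient evaluations for reducing the error by a factor $\varepsilon$ is
$$\Theta\Big(n\sqrt\kappa\,\log\big(1+(2^r\varepsilon)^{-1/4}\big)\Big).$$
The exponent $1/4$ becomes $1/2$ or $1/6$ when the initial and final errors are measured differently. A cyclic method attains the upper bound. The lower bound holds for every data-independent index selection rule, with no restriction on the query points. Without strong convexity, the optimal error after $K$ epochs is of order $2^{-r/3}K^{-2}$.

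**Keywords:** Cyclic updates · Incremental methods · Randomness complexity · Oracle complexity · Acceleration

## 1 Introduction

This paper concerns the finite-sum problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{P}$$
in which each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and let $x^\star$ be the minimizer. An incremental method evaluates one component at a time, and an epoch consists of $n$ evaluations.

The two extremes of this model are well understood. Up to logarithms, the best deterministic method uses $n\sqrt\kappa$ evaluations, and the best randomized method uses $n+\sqrt{n\kappa}$ [1, 11, 18]. At the end of their analysis of cyclic SAGA, Park and Ryu [17] contrast several index selection rules and ask for a systematic comparison of deterministic and randomized complexity.

We make this comparison quantitative by charging an index selection rule for its random bits. A fixed cyclic order uses none. A uniform permutation, or one epoch of independent sampling, uses about $n\log_2n$. We find the optimal gradient complexity for every budget from zero to nearly $\log_2 n$ bits.

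The answer has three notable features.

- The first $\log_2(1/\varepsilon)$ bits only remove the logarithmic factor from the deterministic complexity.
- After that, the cost falls geometrically with each bit, at a rate that depends on how error is measured.
- It is optimal to spend all the bits on one permutation and then cycle through it.

**Main method.** Let $r\ge1$ and $R=2^r\le n$. The *multiscale cyclic method* (MCM) arranges the components in $R$ batches, which it visits in a fixed order.

Identify $\{0,\dots,R-1\}$ with the field $\mathbb F_R$ so that addition is bitwise XOR. Put $h=\min\{r,\lfloor\log_2n\rfloor-r\}$, and let $Z$ be the additive subgroup whose last $r-h$ bits vanish. Split the components into $R2^h$ cells whose sizes differ by at most one, and label the cells by $\mathbb F_R\times Z$.

Draw a uniform seed $s\in\mathbb F_R$, replacing $0$ by $1$. The batch $I_t$ is the union of the $2^h$ cells $(\alpha,\zeta)$ with $s\alpha+\zeta=t$. Define
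$$F_t=\frac Rn\sum_{i\in I_t}f_i,\qquad t=0,\dots,R-1.$$

A *level-$j$ block* is the set of all positions $t$ with given $j$ leading bits. Let $P_j$ be the $R\times R$ matrix that averages over each level-$j$ block. These matrices are commuting orthogonal projections, and $P_r=I$. For a stepsize $\lambda>0$, set
$$\omega_0=1,\qquad \omega_j=\frac1r+\frac1{j(j+1)}\quad(1\le j\le r),$$
$$M=\lambda\sum_{j=0}^r2^{-j}\omega_jP_j,\qquad N=72\lambda\sum_{j=1}^r2^{-j}\omega_j^{-1}P_j,\qquad B=N^{-1}(I-P_0).$$
Let $A$ be the strictly lower triangular part of $M$, and let $\gamma$ be the common diagonal entry of $M$.

MCM keeps two lists $y,z\in(\mathbb R^d)^R$, on which these matrices act blockwise. It takes a snapshot $\tilde x$ and a starting point $x$, and sets $y^0=z^0=(x,\dots,x)$. Epoch $k=1,\dots,K$ is
$$
\begin{aligned}
u&=\tfrac{k-1}{k+1}\,y^{k-1}+\tfrac2{k+1}\,z^{k-1},\\
g_t&=\nabla F_t\big(u_t-(Ag)_t\big)-\nabla F_t(\tilde x)+\nabla f(\tilde x)+(Bu)_t,\qquad t=0,\dots,R-1,\\
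y^k&=u-(A+\gamma I)g,\qquad z^k=z^{k-1}-\tfrac k4Mg .
\end{aligned}
$$
The output is the average of the entries of $y^K$. The second line is explicit because $(Ag)_t$ involves only $g_0,\dots,g_{t-1}$. The snapshot gradients are computed once and stored, so the method keeps $O(R)$ vectors in memory.

**Prior work.** The closest result is that of Woodworth and Srebro [18], who proved the deterministic and randomized lower bounds quoted above. Lan and Zhou [11] and Allen-Zhu [1] attain the randomized bound with independent sampling. Running all $2^r$ seeds gives a deterministic method, so [18] implies that $r$ bits cannot save much more than a factor $2^r$. Our theorem shows that the true saving is polynomially smaller. We know of no earlier matching bounds between the two extremes.

Cyclic and reshuffled versions of SAGA [6] were shown to converge in $O(\kappa^2\log(1/\varepsilon))$ epochs in [17, 19]. Other variance-reduced methods without replacement have a better dependence on $\kappa$ [8, 13, 14, 15], and Liu [12] compares reshuffling with independent sampling for plain SGD. These works treat particular orders rather than optimize over a budget of bits. Such budgets have been studied for mean estimation [4] and spectral sparsification [7].

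Our proofs borrow several tools. MCM uses the control variate of SVRG [9], Nesterov's acceleration [16] in the form of [2], and finite-field hashing in the style of [5]. Lemma 1 uses the classical dyadic decomposition of a triangular matrix; see [10]. From [18] we take the chain whose next link is missing from the components being queried, and the use of random rotations with flattened links.

Two ingredients are, to our knowledge, new. One is a penalized problem for which a whole cyclic pass satisfies the inequality of a single long gradient step (Lemma 2). The other is a conserved quantity that forces each seed either to stall or to overshoot (Lemmas 6 and 7).

## 2 Convergence analysis

An *$r$-bit method with $T$ queries* has a list of $2^r$ sequences in $\{1,\dots,n\}^T$ and draws one of them at random. It queries the components in that order, and each query returns a value and a gradient at a point of the method's choice.

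The query points and the output $\hat x$ may be arbitrary measurable functions of the seed, the earlier answers, and unlimited additional randomness. Thus only the order is restricted. The method may depend on $n,d,\mu,L$, the accuracy, and the starting point $x^0$.

We use the two standard error measures
$$E_0(x)=\frac\mu2\|x-x^\star\|^2\quad\le\quad E_1(x)=f(x)-f(x^\star).$$
For $p,q\in\{0,1\}$, let $T_{pq}(r,\varepsilon)$ be the least $T$ such that, in every dimension, some $r$-bit method with $T$ queries guarantees
$$\mathbb E\,E_q(\hat x)\le\varepsilon\,E_p(x^0)$$
on all instances of (P).

**Theorem 1.** *Let $n\ge2$ and $r\ge0$ be integers with $r^22^r\le n$. Let $\kappa\ge400\cdot2^r$, $0<\varepsilon\le1/50$, and $p,q\in\{0,1\}$. Define*
$$\nu=2-p+q,\qquad \Psi=n\sqrt\kappa\,\log\Big(1+(2^r\varepsilon)^{-1/(2\nu)}\Big).$$
*Then, for an absolute constant $C$,*
$$\frac{\Psi}{360}\le T_{pq}(r,\varepsilon)\le C\,\Psi .$$
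*The upper bound is attained by a method that uses the same permutation in every epoch. The lower bound holds without the condition $r^22^r\le n$.*

When $2^r\varepsilon\le1/2$, the complexity is of order $n\sqrt\kappa\,(\log_2(1/\varepsilon)-r)$. In this regime each bit saves one halving of the error. When $2^r\varepsilon\ge1$, the complexity is a power law:

| Initial error | Final error | $\nu$ | Optimal number of epochs | Bits that halve the cost |
|---|---|---|---|---|
| function value | distance | 1 | $\sqrt\kappa\,(2^r\varepsilon)^{-1/2}$ | 2 |
| distance | distance | 2 | $\sqrt\kappa\,(2^r\varepsilon)^{-1/4}$ | 4 |
| function value | function value | 2 | $\sqrt\kappa\,(2^r\varepsilon)^{-1/4}$ | 4 |
| distance | function value | 3 | $\sqrt\kappa\,(2^r\varepsilon)^{-1/6}$ | 6 |

Since $E_1\le\kappa E_0$, the choice of error measure affects only a logarithm when randomness is absent or unlimited. Between these extremes it affects the exponent. In the first row, for fixed $\varepsilon$, the largest admissible $r$ gives $O(\sqrt{n\kappa}\log n)$ evaluations. That row therefore covers the whole passage from the deterministic rate to within $\log n$ of the randomized rate.

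The theorem also settles the case without strong convexity, where three bits halve the optimal error.

**Corollary 1.** *Let $n\ge2$ and $r^22^r\le n$, and let $K\ge40C\,2^{r/3}$ be an integer. Consider sums of convex components with $L$-Lipschitz gradients that have a minimizer $x^\star$. Over $r$-bit methods with $nK$ queries, the optimal dimension-free guarantee is*
$$\mathbb E f(\hat x)-f(x^\star)=\Theta\!\left(\frac{L\|x^0-x^\star\|^2}{2^{r/3}K^2}\right).$$

### 2.1 Main proof

We need two known facts. The first is the variance bound [9]
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2L\,E_1(x).\tag{1}$$
The second is that $K$ steps of the accelerated gradient method started at $x$ give a function gap of at most $2L\|x-x^\star\|^2/K^2$ [16], [3, Theorem 4.4]. Hence, for any $S>0$, a run of $\lceil2\sqrt{\kappa/S}\rceil$ epochs produces $x^+$ with
$$E_1(x^+)\le S\,E_0(x).\tag{2}$$
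This point does not depend on the order of the components.

Lemmas 1–5 concern the upper bound. In them, lists carry the normalized inner product $\langle y,z\rangle=\frac1R\sum_t\langle y_t,z_t\rangle$, and gradients of functions of lists refer to this inner product. We write $\|y\|_Q^2=\langle y,Qy\rangle$.

Every cell has size within a factor of two of $n/(R2^h)$. Consequently each $F_t$ is $(\mu/2)$-strongly convex and has a $2L$-Lipschitz gradient. Also, $f=\frac1R\sum_tF_t$.

**Lemma 1.** *We have $\gamma\le3\lambda/R$, and every list $g$ satisfies*
$$\|(A+\gamma I)g\|_B^2\le\tfrac12\|g\|_M^2 .$$

*Proof.* Put $\Omega_j=\omega_0+\dots+\omega_j\le3$. The nonzero entries of $P_j$ equal $2^j/R$. Thus $M_{tt'}=\lambda\Omega_j/R$, where $j$ is the largest level at which $t$ and $t'$ share a block. In particular, $\gamma=\lambda2^{-r}\Omega_r$.

Define $Y_j$ on each level-$(j-1)$ block as follows. On the left half of the block, $Y_jg$ is zero. On the right half, it equals the average of $g$ over the left half. Then $\|Y_j\|\le1$, $Y_j=P_jY_jP_j$, and
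$$A+\gamma I=\lambda\sum_{j=1}^r2^{-j}\Omega_{j-1}Y_j+\lambda2^{-r}\Omega_rP_r .$$
For any list $v$, the Cauchy–Schwarz inequality gives
$$\langle v,(A+\gamma I)g\rangle^2\le\Big(6\lambda\sum_{j=1}^r2^{-j}\|P_jv\|\,\|P_jg\|\Big)^2\le\tfrac12\|v\|_N^2\,\|g\|_M^2 .$$
Maximizing over $v$ yields $\|(A+\gamma I)g\|^2_{N^{-1}}\le\frac12\|g\|_M^2$. Finally, $B\preceq N^{-1}$. ∎

Define the convex function
$$\Phi(y)=\frac1R\sum_t\Big(F_t(y_t)-\big\langle\nabla F_t(\tilde x)-\nabla f(\tilde x),\,y_t\big\rangle\Big)+\frac12\|y\|_B^2 .$$
It gives each batch its own copy of the variable and penalizes disagreement between the copies.

**Lemma 2.** *Let $\lambda\le R/(6L)$. In epoch $k$ of MCM, every list $v$ satisfies*
$$\Phi(y^k)\le\Phi(v)+\langle g,u-v\rangle-\tfrac14\|g\|_M^2 .$$

*Proof.* Let $\widehat\Phi(v)=\Phi(v)-\frac12\|v-u\|_B^2$, which is $\Phi$ with its penalty linearized at $u$. This function is convex and has a $2L$-Lipschitz gradient. By construction, $g=\nabla\widehat\Phi(u-Ag)$.

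Since $\gamma\le1/(2L)$, the descent lemma and convexity give
$$\widehat\Phi(y^k)\le\widehat\Phi(u-Ag)-\frac\gamma2\|g\|^2\le\widehat\Phi(v)+\langle g,u-v\rangle-\langle g,Ag\rangle-\frac\gamma2\|g\|^2 .$$
The last two terms sum to $-\frac12\|g\|_M^2$, because $M=A+A^T+\gamma I$. Moreover, $\widehat\Phi(v)\le\Phi(v)$, and Lemma 1 gives $\Phi(y^k)\le\widehat\Phi(y^k)+\frac14\|g\|_M^2$. ∎

The error of the control variate is the list
$$e_t=\nabla F_t(x^\star)-\nabla F_t(\tilde x)+\nabla f(\tilde x),$$
which satisfies $P_0e=0$. Define
$$\sigma^2=\frac{\|e\|_N^2}{2\lambda}=36\sum_{j=1}^r2^{-j}\omega_j^{-1}\|P_je\|^2 .$$
This quantity depends on the seed and the snapshot, but not on $\lambda$ or on the iterates. For that reason one seed can serve for the entire run.

**Lemma 3.** *Let $\lambda\le R/(6L)$ and $K=\lceil8/\sqrt{\lambda\mu}\rceil$. For every seed and every starting point $x$, the output $x^+$ of MCM satisfies*
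$$E_0(x^+)\le\tfrac14E_0(x)+2\lambda\sigma^2 .$$

*Proof.* Put $\mathbf x^\star=(x^\star,\dots,x^\star)$, $W_k=k(k+1)/2$, and
$$V^k=W_k\big(\Phi(y^k)-\Phi(\mathbf x^\star)\big)+2\|z^k-\mathbf x^\star\|^2_{M^{-1}} .$$
Apply Lemma 2 at $v=y^{k-1}$ with weight $W_{k-1}$, and at $v=\mathbf x^\star$ with weight $k$. Since $W_ku=W_{k-1}y^{k-1}+kz^{k-1}$, the first term of $V$ increases in epoch $k$ by at most
$$k\langle g,z^{k-1}-\mathbf x^\star\rangle-\tfrac14W_k\|g\|_M^2 .$$
The second term increases by exactly
$$-k\langle g,z^{k-1}-\mathbf x^\star\rangle+\tfrac18k^2\|g\|_M^2 .$$
Hence $V^K\le V^0$. Constant lists are eigenvectors of $M$ with eigenvalue at least $\lambda$, so
$$\Phi(y^K)-\Phi(\mathbf x^\star)\le\frac{4\|x-x^\star\|^2}{\lambda K^2}\le\tfrac18E_0(x).$$

For a bound in the other direction, write $y^\perp=(I-P_0)y^K$. Strong convexity and $P_0e=0$ give
$$\Phi(y^K)-\Phi(\mathbf x^\star)\ge\frac\mu4\|y^K-\mathbf x^\star\|^2+\langle e,y^\perp\rangle+\frac12\|y^\perp\|^2_{N^{-1}}\ge\frac12E_0(x^+)-\frac12\|e\|_N^2 .$$
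The last step uses the inequalities of Jensen and Young. Combining the two bounds proves the claim. ∎

The next lemma is the only place where the upper bound uses randomness.

**Lemma 4.** *If $r^22^r\le n$ and $\tilde x$ does not depend on the seed, then*
$$\mathbb E\,\sigma^2\le\frac{2880\,L}{R}\,E_1(\tilde x).$$

*Proof.* For each cell, let $\delta(\alpha,\zeta)$ be $R2^h/n$ times the sum of $\nabla f_i(x^\star)-\nabla f_i(\tilde x)$ over that cell. Let $\|\delta\|^2$ denote the mean square over cells. The Cauchy–Schwarz inequality and (1) give $\|\delta\|^2\le4LE_1(\tilde x)$. The list $e$ is obtained by averaging $\delta$ over each fiber $s\alpha+\zeta=t$ and subtracting the overall mean.

The additive characters $\chi$ of $\mathbb F_R$ are the $\pm1$-valued parities of subsets of the $r$ bits. For $\chi\neq1$, the Fourier coefficient of $e$ at $\chi$ equals the Fourier coefficient $\hat\delta(\chi_s)$, where
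$$\chi_s(\alpha,\zeta)=\chi(s\alpha)\chi(\zeta).$$
Therefore $\|P_je\|^2=\sum_\chi\|\hat\delta(\chi_s)\|^2$, summed over the $\chi\ne1$ that involve only the leading $j$ bits.

We count the pairs $(s,\chi)$ that produce a given character $\chi_s$. Its restriction to $Z$ determines which of the leading $h$ bits occur in $\chi$. This leaves at most $\max\{1,2^{j-h}\}$ choices for $\chi$. Once $\chi\ne1$ is fixed, the function $\alpha\mapsto\chi(s\alpha)$ determines $s$.

Each seed has probability at most $2/R$, so Parseval's identity yields
$$\mathbb E\|P_je\|^2\le\frac2R\,(1+2^{j-h})\,\|\delta\|^2 .$$
Now use $\omega_j^{-1}\le\min\{r,j(j+1)\}$ and $\sum_{j\ge1}2^{-j}j(j+1)=8$ to obtain
$$\mathbb E\,\sigma^2\le\frac{288\,L}R\,(8+r^22^{-h})\,E_1(\tilde x).$$
Finally, $r^22^{-h}\le\max\{r^22^{-r},\,2r^2R/n\}\le2$. ∎

**Lemma 5.** *Let $r\ge1$, $r^22^r\le n$, and $1\le S\le R\le\kappa$. From any fixed $\tilde x$, an $r$-bit cyclic method with $O(\sqrt{\kappa/S})$ epochs finds $x'$ such that*
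$$\mathbb E\,E_0(x')\le C_1\frac SR\,E_1(\tilde x),\qquad C_1=12000 .$$

*Proof.* Let $J=\lceil\sqrt{R/S}\rceil$. Starting from $\tilde x$, run MCM $J$ times as in Lemma 3, each time from the previous output. Keep the seed and the snapshot $\tilde x$ fixed throughout. In run $j$, use
$$\lambda_j=\frac1L\min\{2^{J-j}S,\;R/6\}.$$
Unrolling Lemma 3 gives
$$E_0(x')\le4^{-J}E_0(\tilde x)+2\sigma^2\sum_{j=1}^J4^{-(J-j)}\lambda_j\le\frac SR\,E_1(\tilde x)+\frac{4S}L\,\sigma^2 ,$$
where we used $4^{-J}\le J^{-2}$. Lemma 4 now gives the error bound.

Including the snapshot, the number of epochs is at most
$$1+J+8\sqrt{\kappa/S}\,\sum_{i\ge0}2^{-i/2}+8J\sqrt{6\kappa/R}.$$
This is $O(\sqrt{\kappa/S})$, because $J\le2\sqrt{R/S}$ and $R\le\kappa$. ∎

We turn to the lower bound, where $R=2^r$ is arbitrary and all norms are Euclidean. The hard instance has one flat direction, along which the solution is far from the start. It also has $R$ chains, and seed $s$ is unable to reach the end of chain $s$.

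The initial gradient mixes the flat direction with the entrances to the chains. Any progress that seed $s$ makes in the flat direction then deposits a proportional displacement in chain $s$, which that seed cannot remove.

Fix an integer $\ell\ge1$ and a weight $w>0$, and set
$$\tau=\frac{\ell}{\sqrt w},\qquad\beta=(\ell\tau^{2q})^{-1/2},\qquad\Gamma=\frac{\exp(-2\tau)}{1+R\tau^{2\nu}} .$$
Let $m=1+R\ell$. Give $\mathbb R^m$ an orthonormal basis consisting of $v_0$ and $v_{s,k}$, for $1\le s\le R$ and $1\le k\le\ell$. With the convention $v_{s,\ell+1}=0$, define
$$a_{s,k}=v_{s,k}-v_{s,k+1},\qquad b=\beta v_0+\sum_sv_{s,1},\qquad u_s=\frac{v_0}\beta-\sum_kv_{s,k},$$
$$\phi(z)=\frac12\|z\|^2-\langle b,z\rangle+\frac w2\sum_{s,k}\langle a_{s,k},z\rangle^2 .$$
We call the vectors $a_{s,k}$ *links*. A superscript on an error measure indicates the objective to which it refers, with $\mu=1$.

**Lemma 6.** *If $\langle u_s,z\rangle=0$ for some $s$, then $E_q^\phi(z)\ge\frac12\Gamma\,E_p^\phi(0)$.*

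*Proof.* Let $H$ be the Hessian of $\phi$ and let $z^\star=H^{-1}b$. We have $Hv_0=v_0$. On each chain, $H$ equals $I+w\Lambda$, where $\Lambda=\sum_ka_{s,k}a_{s,k}^T$ and
$$(\Lambda^{-1})_{jk}=\ell+1-\max\{j,k\}\in[1,\ell].$$
Using $(I+w\Lambda)^{-i}\preceq(w\Lambda)^{-i}$ for $i=1,2$, we get
$$2E_p^\phi(0)=b^TH^{p-2}b\le\beta^2+\frac{R\tau^{4-2p}}\ell=\beta^2(1+R\tau^{2\nu}),\tag{3}$$
$$u_s^TH^{-q}u_s\le\beta^{-2}+\ell\tau^{2q}=2\beta^{-2}.\tag{4}$$

The coordinates $\xi$ of $z^\star$ on a chain solve $(I+w\Lambda)\xi=(1,0,\dots,0)^T$. Define $\vartheta$ by $2\sinh(\vartheta/2)=w^{-1/2}$, so that $\vartheta\le w^{-1/2}$. Substitution verifies that
$$\xi_k=\frac{\sinh((\ell+1-k)\vartheta)}{\sqrt w\,\cosh((\ell+\frac12)\vartheta)} .$$
Summing the $\ell$ equations gives $\sum_k\xi_k+w\xi_\ell=1$. Hence
$$\langle u_s,z^\star\rangle=1-\sum_k\xi_k=w\xi_\ell=\frac{\cosh(\vartheta/2)}{\cosh((\ell+\frac12)\vartheta)}\ge\exp(-\tau).$$
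By the Cauchy–Schwarz inequality and (4),
$$2E_q^\phi(z)=(z-z^\star)^TH^q(z-z^\star)\ge\frac{\langle u_s,z^\star\rangle^2}{u_s^TH^{-q}u_s}\ge\frac{\beta^2}2\exp(-2\tau).$$
Comparing this with (3) proves the claim. ∎

**Lemma 7.** *Let $n\ge2$, $\kappa\ge4$, and $T\ge1$. Take $\ell=\lceil T/\lfloor n/2\rfloor\rceil$ and $w=\kappa/400$. In sufficiently high dimension, every $r$-bit method with $T$ queries has an instance of (P) on which*
$$\mathbb E\,E_q(\hat x)\ge\tfrac13\Gamma\,E_p(x^0)>0 .$$

*Proof.* By scaling and translation, assume $\mu=1$ and $x^0=0$.

*The instance.* Cut each of the $R$ index sequences into $\ell$ consecutive phases of at most $\lfloor n/2\rfloor$ queries. Choose a set $G_{s,k}$ of exactly $\lceil n/2\rceil$ components that sequence $s$ does not query in phase $k$.

Put $c=wn/\lceil n/2\rceil\le\kappa/200$ and $\rho=\|b\|$. For $\eta>0$, define
$$\psi(\alpha)=\tfrac12\max\{|\alpha|-\eta,0\}^2,\qquad \psi_i(z)=c\sum_{(s,k):\,i\in G_{s,k}}\psi(\langle a_{s,k},z\rangle).$$
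Since $\sum_{s,k}a_{s,k}a_{s,k}^T\preceq4I$, the convex function $\psi_i$ has a $4c$-Lipschitz gradient and satisfies $0\le\psi_i(z)\le2c\|z\|^2$.

Let $Q(x)=3c(\|x\|^2-\rho^2)$. For a $d\times m$ matrix $U$ with orthonormal columns, set
$$f_i(x)=\frac12\|x\|^2-\langle Ub,x\rangle+\max_{0\le\theta\le1}\Big\{(1-\theta)\,\psi_i(U^Tx)+\theta\,Q(x)-\frac{c\rho^2}2\theta^2\Big\}.\tag{5}$$
The maximum is convex in $x$. The maximizing $\theta$ is $(Q(x)-\psi_i(U^Tx))/(c\rho^2)$, clipped to $[0,1]$. It equals $0$ for $\|x\|\le\rho$ and $1$ for $\|x\|\ge2\rho$. In particular, the answers to queries of norm at least $2\rho$ do not depend on the links.

On the ball of radius $2\rho$, the gradient of $Q-\psi_i\circ U^T$ has norm at most $12c\rho$. The gradient of the maximum is therefore Lipschitz with constant at most
$$6c+\frac{(12c\rho)^2}{c\rho^2}=150c\le\kappa-1 .$$
Thus (5) is an instance of (P).

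*Reduction to Lemma 6.* Define
$$\phi_\eta(z)=\frac12\|z\|^2-\langle b,z\rangle+w\sum_{s,k}\psi(\langle a_{s,k},z\rangle).$$
It is $1$-strongly convex with $\nabla\phi_\eta(0)=-b$, so its minimizer $z_\eta^\star$ has norm at most $\rho$. We have $f(x)\ge\phi_\eta(U^Tx)$, with equality when $x=Uz$ and $\|z\|\le\rho$. It follows that $x^\star=Uz^\star_\eta$ and
$$E_q(x)\ge E_q^{\phi_\eta}(U^Tx),\qquad 0<E_p(0)=E_p^{\phi_\eta}(0)\le\rho^2/2 .$$

As $\eta\to0$, the functions $\phi_\eta$ converge to $\phi$ uniformly on bounded sets, and their minimizers converge. By Lemma 6 and compactness, we can fix $\eta$, independently of $U$ and $d$, so that
$$E_q(x)\ge\tfrac25\Gamma E_p(0)\tag{6}$$
whenever $\|x\|\le2\rho$ and $|\langle Uu_s,x\rangle|\le\eta$ for some $s$. Inequality (6) also holds when $\|x\|>2\rho$, since then $E_q(x)\ge\rho^2/2$.

*Choice of $U$.* Draw $U$ uniformly, and fix the seed $s$ and any additional randomness of the method. Let $\mathcal V_k$ be the span of $b$, all links of the other chains, and $a_{s,1},\dots,a_{s,k-1}$. By construction,
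$$a_{s,j}\perp\mathcal V_k\quad(j>k),\qquad u_s\perp\mathcal V_\ell .\tag{7}$$

Consider an auxiliary run in which the queries of phase $k$ are answered using (5) with the links $a_{s,j}$, $j\ge k$, deleted. In this run, the queries of phase $k$ depend on $U$ only through its restriction to $\mathcal V_k$. The output depends only on its restriction to $\mathcal V_\ell$.

Condition on the restriction to $\mathcal V_k$, and let $a\perp\mathcal V_k$. Then $Ua$ is uniform on a sphere in a subspace of dimension at least $d-m$. For any $x$ determined by that restriction with $\|x\|\le2\rho$, Chebyshev's inequality gives
$$\mathbb P\big(|\langle Ua,x\rangle|\ge\eta\big)\le\frac{4\rho^2\|a\|^2}{\eta^2(d-m)} .$$
Apply this to the vectors in (7), with a union bound over at most $T\ell+1$ events. For large $d$, the following both hold with probability at least $5/6$:

1. Every query $x$ of phase $k$ with $\|x\|\le2\rho$ satisfies $|\langle Ua_{s,j},x\rangle|<\eta$ for all $j>k$.
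2. The output satisfies $\|\hat x\|>2\rho$ or $|\langle Uu_s,\hat x\rangle|<\eta$.

On this event, every answer in the auxiliary run is a true answer. Indeed, link $a_{s,k}$ is absent from the components queried in phase $k$. The later links contribute neither value nor gradient when $\|x\|\le2\rho$, and no link matters when $\|x\|>2\rho$. By induction, the true run coincides with the auxiliary run, and its output satisfies (6).

By Fubini's theorem, some fixed $U$ makes (6) hold with probability at least $5/6$ over the randomness of the method. Taking expectations finishes the proof. ∎

*Proof of Theorem 1.* We begin with the lower bound. Suppose a method achieves accuracy $\varepsilon$ with $T$ queries. Lemma 7 gives
$$\varepsilon\ge\frac{\exp(-2\tau)}{3(1+R\tau^{2\nu})},\qquad\tau=\frac{20\ell}{\sqrt\kappa}.\tag{8}$$
If $R\tau^{2\nu}\le1$, then $\tau\le1$, and the bound in (8) is at least $\exp(-2)/6>1/50$. Hence $R\tau^{2\nu}>1$. This has two consequences.

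First, $\tau>R^{-1/2}$, so $\kappa\ge400R$ forces $\ell\ge2$. In particular, one query is not enough, and so neither is zero. Therefore
$$T>\lfloor n/2\rfloor(\ell-1)\ge\frac{n\ell}6=\frac{n\sqrt\kappa\,\tau}{120}.$$
Second, (8) implies $6R\varepsilon\,\tau^{2\nu}\exp(2\tau)\ge1$, whence
$$(R\varepsilon)^{-1/(2\nu)}\le3\tau\exp(\tau)\le\exp(3\tau)-1 .$$
Together these give $T\ge\Psi/360$.

For the upper bound, take $r\ge1$ and $S\in[1,R]$, and perform three steps.

1. If $p=0$, apply (2) to $x^0$ to obtain $\tilde x$. Otherwise set $\tilde x=x^0$.
2. Apply Lemma 5 to $\tilde x$.
3. If $q=1$, apply (2) to the result.

All three steps can use the permutation selected by the seed, and $\tilde x$ does not depend on that permutation. They take $O(\sqrt{\kappa/S})$ epochs and give
$$\mathbb E\,E_q(\hat x)\le\frac{C_1S^\nu}R\,E_p(x^0).\tag{9}$$
For $r=0$ and $S=1$, a single application of (2) also gives (9).

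If $R\varepsilon\ge C_1$, choose $S=(R\varepsilon/C_1)^{1/\nu}$. The cost is $O(n\sqrt\kappa\,(R\varepsilon)^{-1/(2\nu)})$. This is $O(\Psi)$, because $\alpha\le2\log(1+\alpha)$ on $[0,1]$.

If $R\varepsilon<C_1$, choose $S=1$. Then apply (2) with $S=1/2$ a further $\lceil\log_2(C_1/(R\varepsilon))\rceil$ times. Each application at least halves both $E_0$ and $E_1$. The total cost is
$$O\Big(n\sqrt\kappa\,\Big(1+\log\frac{C_1}{R\varepsilon}\Big)\Big).$$
This is again $O(\Psi)$, because $\Psi/(n\sqrt\kappa)$ is at least both $\log(1+C_1^{-1/2})$ and $\frac16\log(1/(R\varepsilon))$. ∎

*Proof of Corollary 1.* Take $(p,q)=(0,1)$, so that $\nu=3$.

For the lower bound, apply Lemma 7 with $T=nK$, for which $\ell\le3K$. Choose $\kappa=400\ell^2R^{1/3}$. Then $R\tau^6=1$, and the expected function gap is at least
$$\frac{L\|x^0-x^\star\|^2}{100\kappa}.$$

For the upper bound, add $\frac\mu2\|x-x^0\|^2$ to every component, with $\mu$ determined by
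$$\kappa=\frac{L+\mu}\mu=\frac{K^2R^{1/3}}{4C^2}\ge400R .$$
The minimizer of the regularized sum is no farther from $x^0$ than $x^\star$ is. Theorem 1 with $\varepsilon=1/50$ uses at most $2Cn\sqrt\kappa\,R^{-1/6}=nK$ queries. Accounting for the regularizer, its output satisfies
$$\mathbb Ef(\hat x)-f(x^\star)\le\mu\|x^0-x^\star\|^2=\frac{L\|x^0-x^\star\|^2}{\kappa-1}.$$
Both bounds have the stated order. ∎

## 3 Conclusion

We found the optimal gradient complexity of ill-conditioned finite sums as a function of the number of random bits in the index selection rule. The bounds match up to absolute constants for all budgets up to about $\log_2n-2\log_2\log_2n$ bits. Within this range, changing the order between epochs gains at most a constant factor over cycling through one randomly chosen permutation. The constants have not been optimized, and MCM has not been tested numerically.

Two questions remain open. For larger budgets the lower bound still holds, but we have not matched it; in particular, for $\nu=2,3$ our range ends before the cost reaches $\sqrt{n\kappa}$. Also, the hard instance is built from the list of possible orders, so the lower bound does not cover rules that choose the next index from the observed gradients.
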